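# THE ROUND COMPLEXITY OF FEDERATED LORA UNDER GRADIENT HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank adaptation (LoRA) lets federated clients exchange two thin factors in place of a weight matrix. Existing analyses bound the effect of client heterogeneity on particular algorithms, but do not say how much of that effect is unavoidable. We answer this question for clients whose losses have equal Hessians and gradient dissimilarity $\sigma_g$. Under any linear parameterization, such clients need one communication round. Under rank-$r$ LoRA with adapter-sized messages in high dimension, the best achievable squared gradient norm at an approximate second-order stationary point is $\widetilde\Theta\big(\sigma_g\Delta/(\sqrt r\,T^{3/2})\big)$, where $T$ is the number of rounds and $\Delta$ is the initial gap. The upper bound extends, with additional terms, to arbitrary smooth losses and assumes no bound on the trajectory. The lower bound holds for every randomized protocol, with arbitrary messages and unlimited local computation. For first-order stationarity alone we prove a lower bound of order $T^{-2}$.

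## 1 INTRODUCTION

Federated learning trains a shared model on data that remain with the clients (McMahan et al., 2017). For large pretrained models it is commonly combined with LoRA (Hu et al., 2021), which writes the weight update as a product $BA$ of rank at most $r$. A message then contains $O(dr)$ numbers rather than $d^2$.

Heterogeneous data appear to hurt this approach more than they hurt full fine-tuning (Babakniya et al., 2023). Anonymous (2027), our starting point, traces weight-space gradient dissimilarity $\sigma_g$ through the factorization. For local gradient descent with factor averaging, that paper bounds the squared factor-gradient norm by $O((1+\sigma_g)/\log T)$, and by $O((1+\sigma_g^2)T^{-2/3})$ if the trajectory is assumed bounded.

These bounds leave open whether $\sigma_g$ has to appear at all. Without factorization it does not: control variates cancel constant gradient differences, and the number of rounds is governed by the dissimilarity $\delta$ of the Hessians. Under LoRA, however, a constant gradient difference $E$ contributes the quadratic term $\langle E,BA\rangle$. This leads to our question: *How many rounds does gradient heterogeneity cost under the LoRA factorization, if the protocol can be designed freely?*

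Our contributions are as follows.

- **A faster protocol.** With adapter-sized messages, we reduce the contribution of $\sigma_g$ to $O(\sigma_g\Delta/(\sqrt r\,T^{3/2}))$. The remaining terms vanish with $\delta$, and the error bound does not involve the smoothness constant.
- **A matching lower bound.** Even when $\delta=0$, no protocol improves this rate by more than logarithmic factors for second-order stationarity. More generally, the optimal error with $T$ rounds and $C$ bits per client is $\widetilde\Theta(\sigma_g\Delta\,T^{-1}\sqrt{d/C})$, for $C$ between about $Tdr$ and $d^2/T$.
- **A separation from linear adapters.** First-order stationarity alone still requires polynomially many rounds when $\delta=0$. Every linear parameterization needs one. No aggregation rule or drift correction can remove this difference.

## 2 RELATED WORK

**Low-rank adaptation and optimization.** Mu & Klabjan (2025) prove an $O(1/\log T)$ rate for centralized LoRA gradient descent, and Wang et al. (2026) improve it to $O(T^{-1/2})$. Second-order stationarity is the notion used in landscape results for LoRA (Jang et al., 2024).

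**Federated low-rank adaptation.** Proposed responses to aggregation error include freezing one factor (Sun et al., 2024), aligning factors (Zhang et al., 2026), and gauge-aware aggregation (Chen et al., 2026). Peng et al. (2026) study discrepancies that survive averaging. These works concern specific methods.

**Optimization under similarity.** Drift correction goes back to DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020). For nonconvex losses it gives the rate $O(\delta\Delta/T)$ (Patel et al., 2022; Jiang et al., 2024). Applied to the LoRA factors with $\delta=0$, these results give $O(\sigma_g\Delta/T)$. We combine a DANE-type step with randomized range finding (Halko et al., 2011). Trading sketch size against iterations is familiar in low-rank approximation (Bakshi et al., 2022).

**Lower bounds.** The multi-round bounds of Arjevani & Shamir (2015) and Patel et al. (2022) restrict the operations an algorithm may perform, and their heterogeneity terms vanish with $\delta$. We use a version of pointer chasing (Nisan & Wigderson, 1993) that tolerates a constant fraction of wrong steps. Its analysis uses the density-restoring partition of Göös et al. (2017), which Mao et al. (2025) applied to exact pointer chasing. Embedding a hidden path in a smooth function goes back to Vavasis (1993). Our two embeddings borrow the binary-counter scheme of Bentley & Saxe (1980) and the square-root tree weights of Bourgain (1986).

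## 3 THEORETICAL ANALYSIS

Unmarked norms are Frobenius or Euclidean norms, and $\log$ has base two. The symbols $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in the problem parameters.

### 3.1 PROBLEM FORMULATION AND ASSUMPTIONS

Client $i\in[N]$ holds a twice continuously differentiable loss $F_i:\mathbb R^{d\times d}\to\mathbb R$, and $F=\frac1N\sum_iF_i$. For $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times d}$, write
$$V=[B^\top,A]^\top,\qquad J_i(V)=F_i(BA),\qquad J(V)=F(BA).$$
All clients know the initial point $V_0$, whose product is $W_0$, and the constants below.

**Assumption 3.1 (Smoothness and gap).** Each $\nabla F_i$ is $L$-Lipschitz, and $J(V_0)-\inf F\le\Delta$, where $\Delta>0$.

**Assumption 3.2 (Gradient dissimilarity).** For all $W$, $\frac1N\sum_i\|\nabla F_i(W)-\nabla F(W)\|^2\le\sigma_g^2$, where $\sigma_g>0$.

**Assumption 3.3 (Hessian dissimilarity).** Each $\nabla F_i-\nabla F$ is $\delta$-Lipschitz.

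The first two assumptions correspond to those of Anonymous (2027), and our upper bound uses the second only at $W_0$. The third always holds with $\delta=2L$.

The case $\delta=0$ isolates the effect of $\sigma_g$. It occurs, for example, in softmax regression when clients share inputs but disagree on labels. Suppose in this case that $W$ is a linear function of the trainable parameters, as in full fine-tuning or when $A$ is frozen. The client objectives then differ by affine functions. One exchange of gradients tells every client the global objective up to a constant, so no further communication is needed.

### 3.2 PROTOCOLS AND SOLUTIONS

A **$(T,C)$-protocol** has $T$ rounds. In each round all clients simultaneously broadcast prefix-free messages. A message is an arbitrary function of the sender's loss, shared randomness and earlier messages. Each client sends at most $C$ bits in total.

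At the end, each client may output up to $T$ points, and the protocol succeeds if any of them is a solution. This covers guarantees on the best iterate. It also covers a server, which any client can simulate. Messages are **adapter-sized** if they have $\widetilde O(dr)$ bits.

A small gradient is not a meaningful goal by itself, since $\nabla J(0)=0$. Rescaling gives another shortcut. If $\nabla_BJ=0$, then replacing $(B,A)$ by $(B/s,sA)$ divides the gradient norm by $s$ without changing the model. We therefore use the following definition.

**Definition 3.4.** A point $V$ is an **$(\varepsilon,\gamma)$-solution** if
$$\|\nabla J(V)\|\le\varepsilon,\qquad \nabla^2J(V)\succeq-\gamma\,\mathrm{Id},\tag{1}$$
$$J(V)\le J(V_0)+\Delta,\qquad \|V-V_0\|\le30\Delta/\varepsilon.\tag{2}$$
Taking $\gamma=\infty$ drops the Hessian condition.

Condition (2) is mild. Gradient flow decreases $J$ and travels at most $\Delta/\varepsilon$ before its gradient norm first falls to $\varepsilon$.

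### 3.3 MAIN RESULTS

We first construct a protocol. We then prove a lower bound for a discrete problem and transfer it to LoRA. All proofs are in Appendix A.

**Step 1: Sketching and drift correction.** The factorization turns a gradient difference into curvature, but only through its spectral norm.

**Lemma 3.5 (Heterogeneity as curvature).** *Suppose $\nabla\Psi$ is $\delta$-Lipschitz and $\|\nabla\Psi(W_0)\|_{\rm op}\le\zeta$. For $R\ge\|V_0\|$, the gradient of $V\mapsto\Psi(BA)$ is $(\zeta+2\delta R^2)$-Lipschitz on $\{\|V\|\le R\}$.*

A low-rank sketch makes this spectral norm small. The protocol is:

1. Choose a uniformly random leader $\iota$ and a standard Gaussian matrix $\Omega\in\mathbb R^{d\times2q}$. Let $Z=\nabla F(W_0)-\nabla F_\iota(W_0)$.
2. Clients broadcast $\nabla F_i(W_0)\Omega$ and compute an orthonormal basis $Q$ for the range of $Z\Omega$. They then broadcast $Q^\top\nabla F_i(W_0)$. The leader forms $\widehat Z=QQ^\top Z$ and $\widehat J(V)=J_\iota(V)+\langle\widehat Z,BA\rangle$.
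3. For $t=0,\dots,T-1$, the leader broadcasts $V_t$ and the clients return $\nabla J_i(V_t)$. With $c_t=\nabla J(V_t)-\nabla\widehat J(V_t)$ and $R=\|V_0\|+3\sqrt{T\Delta/\beta}$, the leader computes
$$V_{t+1}\in\arg\min_{\|V\|\le R}\ \widehat J(V)+\langle c_t,V-V_t\rangle+\beta\|V-V_t\|^2.\tag{3}$$
4. The leader outputs the endpoint $V_{t+1}$ of the shortest step.

**Theorem 3.6 (Upper bound).** *Suppose Assumptions 3.1–3.3 hold, $2\le q\le d$, and*
$$\beta\ge28\sigma_g/\sqrt q+4\delta\|V_0\|^2+6\sqrt{\delta T\Delta}.$$
*The protocol uses $2T+2$ rounds and $\widetilde O(d(q+rT))$ bits per client. With probability at least $2/3$, it outputs a $(10\sqrt{\beta\Delta/T},\,3\beta)$-solution.*

Take $q=rT$ and spread the sketch over $2T$ rounds. All messages are then adapter-sized, and after $4T$ rounds
$$\|\nabla J(V)\|^2=O\left(\frac{\sigma_g\Delta}{\sqrt r\,T^{3/2}}+\frac{\delta\|V_0\|^2\Delta}{T}+\sqrt{\frac{\delta\Delta^3}{T}}\right).\tag{4}$$

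**Step 2: Pointer chasing with errors.** Let $X_1,\dots,X_k\in\{0,1\}^M$ be independent uniform tables. Client 1 holds the odd tables and client 2 holds the even ones. A public map $H$ assigns an address in $[M]$ to each binary string of length less than $k$. Step $t$ of $y\in\{0,1\}^k$ is **wrong** if
$$y_t\ne X_t[H(y_{<t})].$$

**Lemma 3.7 (Approximate paths are hard).** *There is an absolute constant $c_0\in(0,2^{-14})$ with the following property. If $T\log(2kM)\le c_0k$ and $C+T\le c_0kM$, then there is a map $H$ such that, for every $(T,C)$-protocol, with probability at least $9/10$ every output string has at least $k/50$ wrong steps.*

**Step 3: From paths to LoRA losses.** A **network** is a finite rooted tree whose vertices have positions $x=(b,a)\in\mathbb R^{d-1}\times\mathbb R^{d-1}$ and labels $\lambda\in\mathbb R$. The root has $x=0$ and $\lambda=0$. Along each edge only one of $b,a$ changes, and the length of the edge is the distance between its endpoint positions. Leaves are vertices without children.

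A matrix $E$ defines the **energy** $f=\lambda+b^\top Ea$. The network is **$(\kappa,D)$-steep** for $E$ if:

- $f\ge-D$ at every vertex;
- across every edge, $f$ changes by at least $\kappa\max\{1,\text{length}\}$ in absolute value;
- every vertex other than a leaf has a neighbor of lower energy.

It is **ridge-free** if, in addition, no vertex has two neighbors of lower energy and the straight-line drawing of the tree is injective. We regard $E$ as a $d\times d$ matrix by adding a zero first row and column.

**Lemma 3.8 (Smooth realization).** *Let a network be $(\kappa,D)$-steep for every $E$ in a finite family with $\|E\|\le\sigma_0$, where $D,\sigma_0\ge1$ and $\kappa\le1$. Let $0<\varepsilon\le\kappa/10$ and $0\le\gamma<\infty$. There are an initial point $V_0$, a smooth function $\Phi$ with bounded Hessian, and a decoding map, all independent of $E$, such that for $F=\Phi+\langle E,\cdot\rangle$:*

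1. *$J(V_0)-\inf F\le\Delta:=2D$;*
2. *every $(\varepsilon,\gamma)$-solution is decoded to a vector within $1/100$ of $b_v$, for some leaf $v$ with $f_v\le3D$.*

*If the network is ridge-free for every $E$, the same holds for $\gamma=\infty$.*

**Lemma 3.9 (Two networks).** *Let $k=2^I\ge2^{14}$, $M=mn$ and $d-1\ge\max\{6I^3kn,4km\}$, and fix $H$. There are a network independent of the tables and matrices $E=E_1+E_2$ with these properties:*

- *$E_i$ depends only on the tables of client $i$, and $E_1,E_2$ have disjoint supports.*
- *The network is $(\kappa,D)$-steep for all tables.*
- *From any vector within $1/100$ of $b_v$, for a leaf with $f_v\le3D$, one can compute without the tables a string with fewer than $k/50$ wrong steps.*

*Either of the following can be arranged:*

*(a) $\|E\|^2\le7m$, $\kappa=10^{-6}$ and $D=70\kappa k$.*

*(b) $\|E\|^2=km$, $\kappa=1/(10\sqrt{I+1})$ and $D=k/5$, and the network is ridge-free.*

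Part (a) is responsible for the exponent $3/2$. A single rank-one matrix must keep all $k$ answers checkable. Giving each answer its own block of unit columns costs $\|E\|^2=km$, as in (b). In (a), older answers move in batches to blocks with smaller columns. This removes the factor $k$ and keeps the total path length $O(k)$.

**Theorem 3.10 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $1\le r\le d$, $T\ge1$ and $d\le C\le cd^2/(T\log^4d)$. Let $\sigma_g,\Delta,\varepsilon>0$, and suppose that either*
$$\text{(a)}\quad\gamma<\infty,\quad\varepsilon^2\le\frac{c\,\sigma_g\Delta}{T\log^{5/2}d}\sqrt{\frac dC},\qquad\text{or}\qquad\text{(b)}\quad\gamma=\infty,\quad\varepsilon^2\le\frac{c\,\sigma_g\Delta}{T^{3/2}\log^4d}\sqrt{\frac dC}.$$
*Then there is a distribution over two-client instances satisfying Assumptions 3.1–3.3, with $\delta=0$ and a common finite $L$, on which every $(T,C)$-protocol finds an $(\varepsilon,\gamma)$-solution with probability at most $1/10$. In case (a), $L\Delta/\sigma_g^2$ is bounded by a polynomial in $d$, $\sigma_g\Delta/\varepsilon^2$ and $\gamma/\sigma_g$.*

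Theorem 3.6 with $q=\widetilde\Theta(C/d)$ matches case (a) once $C$ allows $T$ adapter-sized messages. Taking $C=\widetilde\Theta(Tdr)$ gives the following.

**Corollary 3.11 (Optimal rate).** *Let $\delta=0$, let $rT\ge2$, and let $d$ exceed $rT^2$ by a sufficiently large polylogarithmic factor. Fix any finite $\gamma\ge84\sigma_g/\sqrt{rT}$. The best accuracy that can be guaranteed with $\Theta(T)$ rounds of adapter-sized messages is*
$$\varepsilon^2=\widetilde\Theta\left(\frac{\sigma_g\Delta}{\sqrt r\,T^{3/2}}\right).$$

### 3.4 ADDITIONAL DISCUSSION

**First-order stationarity.** In case (a), $\gamma$ can be arbitrarily large, provided that it is fixed before the instance. If the Hessian condition is dropped, our bounds place the optimal rate with adapter-sized messages between $T^{-2}$ and $T^{-3/2}$. We do not close this gap.

**Scope.** The lower bound applies for every $\delta\ge0$, but we do not claim that the two $\delta$-terms in (4) are optimal. The hard losses are nonconvex and start from large balanced factors, so faster rates may be possible in special cases such as convex losses. We count communication only. The upper bound does not require a global solution of (3): a second-order stationary point that does not increase the objective of (3) is enough.

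## 4 CONCLUSION

A constant difference between client gradients costs one round under a linear parameterization. Under LoRA with adapter-sized messages, it costs $\widetilde\Theta\big((\sigma_g\Delta/(\sqrt r\,\varepsilon^2))^{2/3}\big)$ rounds for second-order stationarity in high dimension. Sketching followed by drift correction attains this bound, and no protocol improves it beyond logarithmic factors. The exact first-order exponent and the optimal joint dependence on $\sigma_g$ and $\delta$ remain open.

## A PROOFS FOR THE THEORETICAL ANALYSIS

### A.1 SKETCHING AND DRIFT CORRECTION

#### A.1.1 Proof of Lemma 3.5

Let $\mathcal S(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$, so that $\|\mathcal S(G)\|_{\rm op}=\|G\|_{\rm op}$. The gradient in question is $\mathcal S(\nabla\Psi(BA))V$.

On the ball, $V\mapsto BA$ is $R$-Lipschitz and $\|BA-W_0\|\le R^2$. For two points $V,V'$ with products $W,W'$, the gradients therefore differ by at most
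$$\|\nabla\Psi(W)\|_{\rm op}\|V-V'\|+\delta\|W-W'\|\,\|V'\|\le(\zeta+2\delta R^2)\|V-V'\|.\qquad\square$$

#### A.1.2 Proof of Theorem 3.6

We include rounding errors throughout.

**The sketch.** Round the messages so that the received versions of $Z\Omega$ and $Q^\top Z$ have error at most $\xi=\sigma_g/(8\sqrt q)$. Thus $Q$ spans the range of $Y=Z\Omega+\Xi$, where $\|\Xi\|\le\xi$.

Condition on the leader. Let $U\in\mathbb R^{d\times q}$ contain the top right singular vectors of $Z$. Put $Z_2=Z-ZUU^\top$ and $\Omega_1=U^\top\Omega$. Then $\|Z_2\|_{\rm op}\le\|Z\|/\sqrt q$, and $Z_2\Omega$ is independent of $\Omega_1$. The matrix
$$Y\Omega_1^\dagger U^\top=Z-Z_2+(Z_2\Omega+\Xi)\Omega_1^\dagger U^\top$$
has its columns in the range of $Q$. Hence
$$\|Z-\widehat Z\|_{\rm op}\le\|Z_2\|_{\rm op}+\|Z_2\Omega\Omega_1^\dagger\|_{\rm op}+\xi\|\Omega_1^\dagger\|_{\rm op}+\xi.$$

We use Propositions 10.1 and 10.2 of Halko et al. (2011). For fixed $P,P'$ and standard Gaussian $G$,
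$$\mathbb E\|PGP'\|_{\rm op}\le\|P\|_{\rm op}\|P'\|+\|P\|\,\|P'\|_{\rm op}.$$
For a standard Gaussian $q\times2q$ matrix with $q\ge2$,
$$\mathbb E\|\Omega_1^\dagger\|^2=\frac q{q-1}\le2,\qquad\mathbb E\|\Omega_1^\dagger\|_{\rm op}\le e\sqrt{2/q}\le4/\sqrt q.$$
Averaging over the leader gives $\mathbb E\|Z\|\le\sigma_g$, and so
$$\mathbb E\|Z-\widehat Z\|_{\rm op}\le(5+\sqrt2)\sigma_g/\sqrt q+4\xi\le7\sigma_g/\sqrt q.$$

With probability at least $3/4$ this norm is at most $28\sigma_g/\sqrt q$. We work on that event. Since
$$2\delta R^2\le4\delta\|V_0\|^2+36\delta T\Delta/\beta\le4\delta\|V_0\|^2+6\sqrt{\delta T\Delta},$$
Lemma 3.5 with $\Psi=F-F_\iota-\langle\widehat Z,\cdot\rangle$ shows that $\nabla(J-\widehat J)$ is $\beta$-Lipschitz on the ball.

**Descent.** Round $V_t$ toward zero before broadcasting it, and evaluate both terms of $c_t$ at the rounded point. Choose the precision so that $c_t$ has error at most $\xi'=\sqrt{\beta\Delta/T}$.

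Let $s_t=\|V_{t+1}-V_t\|$. Comparing (3) at $V_{t+1}$ and $V_t$ gives
$$J(V_{t+1})-J(V_t)\le-\tfrac\beta2s_t^2+\xi's_t\le-\tfrac\beta4s_t^2+\tfrac\Delta T.$$
Consequently
$$J(V_t)\le J(V_0)+\Delta,\qquad\sum_{t<T}s_t^2\le\frac{8\Delta}\beta,\qquad\|V_t-V_0\|\le\sqrt{8T\Delta/\beta}.$$
All iterates therefore lie in the interior of the ball. They also satisfy (2) with $\varepsilon=10\sqrt{\beta\Delta/T}$.

**Stationarity.** The shortest step has $s_t^2\le8\Delta/(\beta T)$. First-order optimality in (3) gives
$$\|\nabla J(V_{t+1})\|\le3\beta s_t+\xi'\le\varepsilon.$$
Second-order optimality gives $\nabla^2\widehat J(V_{t+1})\succeq-2\beta\,\mathrm{Id}$, and hence $\nabla^2J(V_{t+1})\succeq-3\beta\,\mathrm{Id}$.

**Communication.** Each client sends at most $4d(q+rT)$ numbers. Abort if $\|\Omega\|>10d$, which has probability at most $1/50$. Otherwise all magnitudes and inverse precisions are polynomial in the problem parameters and their reciprocals, so logarithmically many bits per number suffice. The success probability is at least $3/4-1/50>2/3$. $\square$

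### A.2 PROOF OF LEMMA 3.7

**Choice of $H$.** View the strings of length less than $k$ as nodes of a binary tree. The node $y_{<t}$ has the *cell* $(t,H(y_{<t}))$.

Put $\theta=2^{-50}$. A set $S$ of cells is *sparse* if it contains at most $\theta M$ cells of each table. A node is *$S$-heavy* if, in every final segment of the path from the root to that node, at least one tenth of the nodes have their cell in $S$.

We choose $H$ so that every sparse $S$ has at most $kM$ heavy nodes. The paths to the heavy nodes form a rooted subtree. Adding these paths one at a time adds a final segment each time, so at least one tenth of the subtree's nodes have their cell in $S$.

For uniformly random $H$, a fixed subtree with $p$ nodes has this property with probability at most $2^p\theta^{p/10}=16^{-p}$. There are at most $4^p$ such subtrees and at most $2^{kM}$ sets $S$. Since $2^{kM}\sum_{p>kM}4^{-p}<1$, the required $H$ exists.

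We also need the following observation.

> $(\ast)$ Given $y$, let $t_0$ be the last index for which $y_{<t_0}$ is $S$-heavy, or $0$ if there is none. For every $t>t_0$, fewer than $(t-t_0)/10$ of the steps in $(t_0,t]$ have their cell in $S$.

To see this, count the steps up to $t$ whose cell is in $S$, and subtract $t/10$. The heavy indices are the weak record highs of this sequence, so $t_0$ is its last maximizer.

**Fixing cells.** Fix all randomness of the protocol. We augment its messages so that the following holds after each round. Given the history, the two inputs are independent and uniform on sets $\mathcal X^1,\mathcal X^2$. Some cells are *fixed*, meaning constant on these sets. Every pattern on any $p$ unfixed cells of one client has probability at most $2^{-0.9p}$.

Suppose a message restricts a client's set to $\mathcal X'$. Partition $\mathcal X'$ greedily. From the current remainder $\mathcal Y$, choose a largest set $K$ of unfixed cells, possibly empty, on which some pattern has frequency at least $2^{-0.9|K|}$. Remove the inputs with that pattern as one part, and repeat.

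The client announces the part containing its input, and the corresponding cells $K$ become fixed. Maximality of $K$ restores the bound on patterns. The announcement depends only on that client's input and the history, so independence is preserved.

Consider the nonnegative potential
$$(\text{number of unfixed cells of client }i)-\log|\mathcal X^i|,$$
which starts at zero. A message raises it in expectation by its conditional entropy, which is at most its expected length. An announcement raises it by at most $\log(|\mathcal X'|/|\mathcal Y|)-|K|/10$. The logarithm has expectation at most $\int_0^1\log(1/u)\,du<2$.

Each client therefore fixes at most $10(C+2T)$ cells in expectation. With probability at least $19/20$, at most $400(C+2T)$ cells are fixed in total. Call a table *spoiled* if more than $\theta M$ of its cells are eventually fixed. For small enough $c_0$, on this event at most $k/50$ tables are spoiled.

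**Candidates.** Order the cells by the time they become fixed, breaking ties by index. Let $S^i_s$ contain the cells of client $i$ fixed by the end of round $s$, keeping only the first $\lfloor\theta M\rfloor$ in each table. These sets are sparse and increase with $s$.

For $s\le T$, the *candidates* of client $i$ in round $s$ are the one-bit extensions of the $S^i_s$-heavy nodes. For $s=T+1$, they are its outputs. There are at most $2kM$ candidates. They are determined by that client's input and the history through round $s-1$.

Take a final segment of a candidate. Call a step in it *fresh* if its cell belongs to the other client and is unfixed after round $s-1$. Condition on the history through that round and on the input of client $i$. If the segment has $p$ fresh steps, then fewer than $p/10$ of them are wrong with probability at most
$$2^{-0.9p}\sum_{j<p/10}\binom pj\le2^{-0.4p}.$$

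There are at most $4k^3M$ choices of round, client, candidate and segment. Put $p_0=2.5\log(80k^3M)$, and take a union bound over the segments with $p\ge p_0$. With probability at least $19/20$, every segment with $p$ fresh steps has at least $(p-p_0)/10$ wrong steps.

**Counting.** Assume both events of probability $19/20$, and let $y$ be an output. For $0\le s\le T$, let $t_s^i$ be the index in $(\ast)$ for $S_s^i$. Put $t^i_{T+1}=k$ and $t_s=\max\{t_s^1,t_s^2\}$. These sequences are nondecreasing and start at zero.

Call a step $t\in(t_{s-1},t_s]$ *stale* if its cell is fixed by the end of round $s-1$. Suppose its table is not spoiled and belongs to client $i$. Then its cell lies in $S^i_{s-1}$. Moreover $t\in(t^i_{s'-1},t^i_{s'}]$ for some $s'\ge s$, and the cell also lies in $S^i_{s'-1}$. By $(\ast)$, each client accounts for at most $k/10$ such steps. Hence at most $k/5+k/50$ steps are stale.

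For each nonempty interval $(t_{s-1},t_s]$, the string $y_{\le t_s}$ is a round-$s$ candidate of some client. The other client owns at least $(t_s-t_{s-1}-1)/2$ steps of the interval, and those that are not stale are fresh. The total number of fresh steps is therefore at least
$$(k-T-1)/2-k/5-k/50\ge k/4.$$
For small enough $c_0$ we have $(T+1)p_0\le k/20$. Thus $y$ has at least $(k/4-k/20)/10=k/50$ wrong steps. $\square$

### A.3 PROOF OF LEMMA 3.8

**Construction.** Extend positions and labels affinely along edges. Let $\mu=\sigma_0^2$ and $\sqrt\rho\ge200D/\varepsilon$. For a point $z$ of the tree, define
$$\tilde b_z=(\sqrt\rho,b_z),\qquad\tilde a_z=(\sqrt\rho,a_z),\qquad P_z=\tilde b_z\tilde a_z^\top.$$
Both $P_z$ and $f_z=\lambda_z+\langle E,P_z\rangle$ are affine on each edge.

Divide every edge into $1/h$ equal parts, and let $\mathcal P$ be the set of division points, including the vertices. Define
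$$\Phi(W)=-\tau\ln\sum_{z\in\mathcal P}\exp\left(-\frac{\lambda_z+\mu\|W-P_z\|^2}{\tau}\right).$$
We choose $h$ and then $\tau$ small, always with $\tau':=\tau\ln(4|\mathcal P|)\le1/4$. The Hessian of $\Phi$ equals $2\mu\,\mathrm{Id}$ minus $4\mu^2/\tau$ times a covariance of the matrices $P_z$, so it is bounded.

Let $B_0$ and $A_0$ have top-left entry $\sqrt\rho$ and zeros elsewhere. Then $W_0=P_{\rm root}$.

The function $J$ is the corresponding soft minimum of
$$J_z(V)=\lambda_z+\mu\|BA-P_z\|^2+\langle E,BA\rangle.$$
Write $W=BA$ and $Y=W+E/(2\mu)$. Completing the square gives
$$J_z(V)=\psi_z-\frac{\|E\|^2}{4\mu},\qquad\psi_z:=f_z+\mu\|Y-P_z\|^2.$$
The weight-space gradient of this piece is $G_z=2\mu(Y-P_z)$, and
$$\psi_{z'}-\psi_z=f_{z'}-f_z-\langle G_z,P_{z'}-P_z\rangle+\mu\|P_{z'}-P_z\|^2.\tag{5}$$

A soft minimum lies between the minimum minus $\tau'$ and the minimum. Hence $J(V_0)\le0$ and $\inf F\ge-D-1/2$. This proves the first claim.

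**Localization.** Let $V$ be a solution. Condition (2) gives
$$\|V\|\le\sqrt{2\rho}+60D/\varepsilon\le2\sqrt\rho,\qquad\min_{z\in\mathcal P}\psi_z\le2D+\tfrac12.$$
Since $f\ge-D$, every point with $\psi_z\le3D$ satisfies
$$f_z\le3D,\qquad\|G_z\|\le4\sqrt{\mu D},\qquad\|W-P_z\|\le3\sqrt{D/\mu}.\tag{6}$$

Decode $V$ by taking the first column of $W/\sqrt\rho$ and deleting its first entry. By (6), the result is within $1/100$ of $b_z$. It therefore suffices to find a leaf with $\psi_z\le3D$.

**Gradients along edges.** Suppose $\psi_z\le3D$, and let $G$ satisfy
$$\|G\|\le4\sqrt{\mu D},\qquad\|GA^\top\|\le2\varepsilon,\qquad\|B^\top G\|\le2\varepsilon.$$
With $e_1$ the first basis vector, $\sqrt\rho\,\tilde a_z=A^\top B^\top e_1+(P_z-W)^\top e_1$. Thus
$$\|G\tilde a_z\|\le4\varepsilon+12D/\sqrt\rho\le5\varepsilon.$$
The same bound holds for $\|G^\top\tilde b_z\|$. Only one factor changes along an edge, so for any $z'$ on a common edge with $z$,
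$$|\langle G,P_{z'}-P_z\rangle|\le5\varepsilon\|x_{z'}-x_z\|\le\tfrac\kappa2\|x_{z'}-x_z\|.\tag{7}$$

**Finite $\gamma$.** Let $\pi$ be the distribution on $\mathcal P$ with $\pi_z\propto\exp(-\psi_z/\tau)$. Differentiation gives
$$\nabla J=\mathbb E_\pi\nabla J_z,\qquad\nabla^2J=\mathbb E_\pi\nabla^2J_z-\tau^{-1}\operatorname{Cov}_\pi(\nabla J_z).$$
On $\|V\|\le2\sqrt\rho$, all $\|\nabla^2J_z\|_{\rm op}$ are bounded by some $\Gamma$ independent of $h$ and $\tau$. Taking traces and using (1), for small $\tau$ we obtain
$$\mathbb E_\pi\|\nabla J_z\|^2\le\varepsilon^2+2dr\,\tau(\Gamma+\gamma)\le2\varepsilon^2.$$

The points with $\|\nabla J_z\|>2\varepsilon$ have mass at most $1/2$. Those with $\psi_z>\min_{\mathcal P}\psi+\tau'$ have mass at most $1/4$. Choose $z$ in neither set. Then $\psi_z\le3D$, and (7) applies to $G_z$.

If $z$ is not a leaf, steepness provides an adjacent division point $z'$ with
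$$f_{z'}-f_z\le-\kappa\max\{h,\|x_{z'}-x_z\|\}.$$
By (5) and (7), $\psi_{z'}-\psi_z\le-\kappa h/2+O(h^2)$. The implied constant depends only on the network, $\mu$ and $\rho$. Choose $h$ so that this is at most $-\kappa h/4$, and then choose $\tau$ so that $\tau'<\kappa h/4$. This contradicts the choice of $z$. Hence $z$ is a leaf.

**Ridge-free networks and $\gamma=\infty$.** Give every edge length one in the tree metric. We have $\|P_z-P_{z'}\|\ge\sqrt\rho\,\|x_z-x_{z'}\|$, and the drawing is a continuous injection of a compact set. We may therefore enlarge $\rho$ so that any two points satisfying (6) for the same $W$ have tree distance at most $1/4$.

Suppose the claim fails along a sequence with $h\to0$ and $\tau'\to0$. Pass to a subsequence on which $E$ is constant, the offending solutions converge, and the measures $\pi$ converge weakly. The functions $\psi$ then converge uniformly.

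The limiting measure $\pi$ is supported on the set $\mathcal A$ of minimizers of the limiting $\psi$ over the whole tree. The minimum is at most $2D+1/2$, while every leaf has $\psi\ge3D$. So $\mathcal A$ contains no leaf. The weight-space gradients converge to $G=\mathbb E_\pi G_z$, and (7) applies to this $G$ at every point of $\mathcal A$.

If $\mathcal A=\{z\}$, then $G=G_z$. By steepness, (5) and (7), a sufficiently short move from $z$ decreases $\psi$. This is a contradiction.

Otherwise, there is a vertex $o$ within tree distance $3/4$ of every point of $\mathcal A$. On each edge at $o$, the function $\psi$ is a quadratic in $\|P_z-P_o\|$ with leading coefficient $\mu$. Every $z\in\mathcal A$ thus satisfies
$$\psi_z=\psi_o-\mu\|P_z-P_o\|^2.$$
All these matrices $P_z$ have the same positive distance from $P_o$, and the points $z$ lie on distinct edges. At most one edge descends from $o$, so some $z\in\mathcal A$ has $f_z-f_o\ge\kappa\|x_z-x_o\|>0$.

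Stationarity of $\psi$ along that edge gives $\langle G_z,P_z-P_o\rangle=f_z-f_o$. Let $\bar P$ be the mean of $P$ under $\pi$. Equality of the distances and Cauchy–Schwarz give $\langle P_z-\bar P,P_z-P_o\rangle\ge0$. Since $G=G_z+2\mu(P_z-\bar P)$, we conclude that
$$\langle G,P_z-P_o\rangle\ge\kappa\|x_z-x_o\|.$$
This contradicts (7). $\square$

### A.4 PROOF OF LEMMA 3.9

Arrange each table in $m$ rows of $n$ bits. Given $y_{<u}$, let $j_u$ be the row containing the address $H(y_{<u})$.

Put $\eta=1/I\le1/2$. For each length $p$, fix a code $\mathsf c$ from $\{0,1\}^p$ to unit vectors in $\mathbb R^{3I^2p}$ such that
$$|\langle\mathsf c(\omega),\mathsf c(\omega')\rangle|\le\eta\qquad(\omega\ne\omega').$$
Such a code exists because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^pe^{-3p/2}<1$. Distinct codewords are at distance at least one.

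#### A.4.1 Part (a)

**The matrix.** A *slot* consists of a level $l\in\{0,\dots,I\}$ and a nonempty residue class of $[k]$ modulo $2^{l+1}$. Its $j$-th *chunk* is the concatenation of row $j$ of all tables in that class.

Let $E$ be block diagonal, with one block of $m$ columns for each slot. Column $j$ of a level-$l$ block is
$$-2^{-3l/4}\,\mathsf c(j\text{-th chunk}).$$
Each class has a single parity, so each block is known to one client. This defines $E_1$ and $E_2$.

The blocks use $3I^2(I+1)kn\le6I^3kn$ rows and at most $4km$ columns, and we pad with zeros. Also
$$\|E\|^2\le\sum_{l\ge0}2^{l+1}m\,2^{-3l/2}\le7m.$$

**Claims and costs.** The vectors $b$ and $a$ are divided into the same blocks. Put
$$w_l=\left(\frac{1-\eta}{1+\eta}\right)^l\in[1/9,1].$$
A *claim* for step $u$ at level $l$ is a string $\omega$, proposed as the $j_u$-th chunk of the level-$l$ slot containing $u$. We store it by setting the blocks of that slot to
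$$b_{\rm slot}=w_l2^{3l/8}\mathsf c(\omega),\qquad a_{\rm slot}=2^{3l/8}e_{j_u}.$$

Its *cost* is $w_l$ plus its contribution to $b^\top Ea$, namely
$$w_l\big(1-\langle\mathsf c(\omega),\mathsf c(\text{true chunk})\rangle\big).$$
A true claim costs zero. A false claim costs between $w_l(1-\eta)$ and $w_l(1+\eta)$, and in particular at least $1/18$.

A claim is *promoted* to a higher level by keeping only the rows of the tables in the smaller class. Promotion never increases the cost, because true claims remain true and $w_{l+1}(1+\eta)=w_l(1-\eta)$.

**The tree.** Starting at the root, append the following edges for $t=1,\dots,k$.

1. One edge writes $e_{j_t}$ into the $a$-block of the level-zero slot containing $t$.
2. For each possible claim $\omega$, one edge writes $\mathsf c(\omega)$ into its $b$-block. On that branch, define $y_t$ as the bit that $\omega$ claims for $X_t[H(y_{<t})]$.
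3. If $t$ is even, let $2^l$ be the largest power of two dividing $t$. Promote the claims for $u\in(t-2^l,t]$ to level $l$ along three edges. The first writes their new $a$-blocks. The second erases their old $b$-blocks and writes the new ones. The third erases their old $a$-blocks.

After step $t$, level $l$ holds $2^l$ consecutive claims if bit $l$ of $t$ is one, and is empty otherwise. During a step, level zero holds at most two consecutive claims. Thus two claims never share a slot.

Give each edge the *reward* $\kappa\max\{1,\text{length}\}$. Label each vertex by the sum of the weights $w_l$ of its stored claims, minus the rewards on its path from the root. Its energy is then its total cost minus its total reward.

**Steepness.** An edge that writes a false claim in item 2 has length one and raises the energy by at least $1/2-\kappa\ge\kappa$. Every other edge lowers the energy by at least its reward. Every non-leaf has a child edge of the second kind.

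Edges in item 3 have length at most $2\cdot2^{7l/8}$, and promotion to level $l$ occurs at most $k/2^l$ times on a path. The total reward is therefore at most
$$\kappa\Big(2k+6k\sum_{l\ge1}2^{-l/8}\Big)\le70\kappa k=D.$$

**Decoding.** At a leaf all claims are at level $I$, where each class is a single table. If the energy is at most $3D$, there are at most $18\cdot4D<k/50$ false claims. Every wrong step has a false claim.

Each occupied $b$-block is a codeword scaled by at least $1/9$. An approximation within $1/100$ therefore determines all claims, and these determine $y$ recursively. $\square$

#### A.4.2 Part (b)

Use one block for each table, with column $j$ equal to $-\mathsf c(\text{row }j)$. Then $\|E\|^2=km$.

After step $t$, the blocks for $u\le t$ hold
$$b_u=\sqrt{t-u+1}\,\mathsf c(\omega_u),\qquad a_u=\sqrt{t-u+1}\,e_{j_u},$$
where $\omega_u$ is the claimed row. The other blocks are zero. Step $t$ first updates $a$ along one edge. It then updates $b$, with one edge for each choice of $\omega_t$, which defines $y_t$ as before. Every edge has squared length at most
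$$\sum_{s=1}^k(\sqrt s-\sqrt{s-1})^2\le\sum_{s=1}^k\frac1s\le I+1.$$

Label a vertex by $\sum_u\|b_u\|\|a_u\|-\text{depth}/10$. Its energy is
$$\sum_u\|b_u\|\|a_u\|\big(1-\langle\mathsf c(\omega_u),\mathsf c(\text{true row})\rangle\big)-\frac{\text{depth}}{10}\ \ge\ -\frac k5.$$

Traverse an edge away from the root. If all claims at its far end are true, the energy falls by $1/10$. Otherwise $\|b_u\|\|a_u\|$ rises by at least $\sqrt2-1$ for some false claim, and none of these products decreases. The energy then rises by at least $(\sqrt2-1)/2-1/10>1/10$.

The network is therefore steep, and each vertex has at most one lower neighbor. That neighbor is the parent if some claim is false, and the child with only true claims otherwise.

For the block $u=1$, the sum $\|a_1\|+\|b_1\|$ strictly increases with depth, including along edges, and is the same on all branches. The nonzero $b$-blocks determine the branch. Hence the drawing is injective, and the network is ridge-free.

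A leaf with $p$ false claims has energy at least $\frac12(1+\dots+p)-D\ge p^2/4-D$. Energy at most $3D$ gives $p\le4\sqrt D<k/50$. Decoding is as in part (a). $\square$

### A.5 PROOF OF THEOREM 3.10

**Parameters.** Let $k=2^I$ be the least power of two that is at least $3T\log d/c_0$. Set
$$n=\left\lfloor\frac{d-1}{6I^3k}\right\rfloor,\qquad m=\left\lceil\frac{C+T}{c_0kn}\right\rceil,\qquad M=mn.$$
The hypotheses imply $T\le cd/\log^4d$. For small enough $c$, we therefore have $I\le\log d$, $n\ge1$ and $kn=\Omega(d/\log^3d)$. It follows that
$$k=O(T\log d),\qquad m=O\big((C/d)\log^3d\big),\qquad4km\le d-1.$$
In particular $kM\le d^2$, so Lemmas 3.7 and 3.9 apply.

Take $H$ from Lemma 3.7 and the network from the corresponding part of Lemma 3.9. Let $\sigma_0=\sqrt{7m}$ in case (a) and $\sigma_0=\sqrt{km}$ in case (b).

**Scaling.** Replace $F_i(W)$ by $\alpha F_i(W/s^2)$ and $V_0$ by $sV_0$. This transforms the parameters as
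$$(\Delta,\sigma_g,\varepsilon,\gamma,L)\mapsto(\alpha\Delta,\ \alpha\sigma_g/s^2,\ \alpha\varepsilon/s,\ \alpha\gamma/s^2,\ \alpha L/s^4),$$
and $V\mapsto sV$ is a bijection between solutions. The ratio $\varepsilon^2/(\sigma_g\Delta)$ is unchanged. We may thus assume $\sigma_g=\sigma_0$ and $\Delta=2D$. Then
$$\frac{\sigma_0D}{\kappa^2}=\begin{cases}O(k\sqrt m)=O\big(T\sqrt{C/d}\,\log^{5/2}d\big)&\text{in case (a)},\\[2pt]O(Ik\sqrt{km})=O\big(T^{3/2}\sqrt{C/d}\,\log^4d\big)&\text{in case (b)}.\end{cases}$$
For small enough $c$, the assumed bound on $\varepsilon$ gives $\varepsilon\le\kappa/10$.

**Reduction.** Take $\Phi$ and $V_0$ from Lemma 3.8. Draw uniform tables and set
$$F_i(W)=\Phi(W)+2\langle E_i,W\rangle,\qquad i=1,2.$$
Then $F=\Phi+\langle E,\cdot\rangle$ and $\delta=0$. Since $E_1$ and $E_2$ have disjoint supports,
$$\|\nabla F_i-\nabla F\|=\|E_1-E_2\|=\|E\|\le\sigma_0.$$

Each client can construct its loss from its own tables. By Lemmas 3.8 and 3.9, any $(\varepsilon,\gamma)$-solution decodes without communication to a string with fewer than $k/50$ wrong steps. By Lemma 3.7, a $(T,C)$-protocol outputs such a string with probability at most $1/10$.

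**Smoothness in case (a).** The positions, $D$, $\mu$ and the logarithm of the number of vertices are polynomially bounded in $d$. With $\rho=(200D/\varepsilon)^2$, every requirement on $h$ and $\tau$ for finite $\gamma$ in Appendix A.3 is met by inverse polynomials in $d$, $1/\varepsilon$ and $1+\gamma$. The formula for $\nabla^2\Phi$ then gives a polynomial bound on $L$. The quantities $L\Delta/\sigma_g^2$ and $\gamma/\sigma_g$ are invariant under the scaling, which gives the stated form of the bound. $\square$
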